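\documentclass[11pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\D}[2]{\mathbb{D}(#1\Vert #2)}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wy}{W_{Y|X}}
\newcommand{\wz}{W_{Z|X}}
\newcommand{\pB}{P_e^{(1)}}
\newcommand{\pW}{P_e^{(2)}}
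\newcommand{\pM}{P_{\max}^{(2)}}
\newcommand{\ngl}{e^{-\Omega(\ell)}}
\newcommand{\eqdef}{\triangleq}

\begin{document}

\title{Embedding Covert Information at Capacity:\\ Finite Input Alphabets and the Exact Cost\\ to the Common Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a common message to two receivers over a discrete memoryless broadcast channel. One receiver, the warden, limits the common rate and must not notice a second message meant for the other. For binary inputs and a common rate tending to capacity, Arumugam and Bloch found the constant of the resulting square-root law. We allow any finite input alphabet and determine what the embedding takes away from the common message. Under their regularity assumptions, with a strict rate advantage for the covert receiver, we give a single-letter description of the optimal tradeoff among covert message length, key length, relative entropy at the warden, and the backoff of the common message from its normal approximation. It holds at every scale strictly between $\log n$ and the blocklength $n$. The general converse assumes a bound on the warden's decoding error for every transmitted word. Two consequences hold under average error as well. First, if some input can be imitated at the warden by a mixture of the others, a backoff of $\ell$ nats, $\sqrt n\ll\ell\ll n$, buys $(\rho+o(1))\ell$ covert nats with a sufficient key, and no more. The constant $\rho$ is explicit, and it is positive if the inputs have distinct output distributions at the covert receiver, so the square-root law then fails. Second, for binary inputs and a relative entropy $\delta_n$ with $(\log n)^2/n\ll\delta_n\ll1$, the optimal covert throughput costs the common message an explicit multiple of $\sqrt{n\delta_n}$ nats.
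\end{abstract}

\section{Introduction}\label{sec:intro}

A transmission is covert when a warden who watches the channel cannot reliably tell that it took place. Since the work of Bash \emph{et al.}~\cite{BGT}, this requirement has been known to limit $n$ channel uses, in typical cases, to $O(\sqrt n)$ nats. For discrete memoryless channels, the constant in this square-root law was found in~\cite{WWZ,Bloch}, conditions for operating without a key in~\cite{CBJ,Bloch}, second-order terms in~\cite{TB,ZZL}, and tradeoffs between throughput and key in~\cite{BSW1,BSW2}. Broadcast channels with an external warden are treated in~\cite{TL,SW1,SW2}. The law has a known exception. If the symbol that represents silence is \emph{redundant}, meaning that a mixture of other inputs induces the same distribution at the warden, then positive rates are possible~\cite{WWZ}. ZivariFard \emph{et al.}~\cite{ZWA} give the region of message and key rates in that case.

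Arumugam and Bloch~\cite{AB} replaced silence by legitimate traffic. Their transmitter sends a common message to a receiver and to the warden, at a rate tending to the capacity $C$ of the warden's channel, and perturbs the codeword to carry a covert message to the receiver. For binary inputs, they determined the optimal number of covert nats, which is of order $\sqrt{n\delta}$ when the relative entropy at the warden is $\delta$, and they gave a condition under which no key is needed. Their theorem fixes the length of the common message only up to $o(n)$. This margin can be far larger than the whole covert message, so the theorem does not say what the embedding costs. For larger alphabets, the same margin turns out to control even the order of the covert throughput.

Several other works are close to this setting. Kibloff \emph{et al.}~\cite{KPW} embed covert information in a common code that is given in advance, so the size of that code is not a design variable. Bounhar \emph{et al.}~\cite{BSW1} combine covert and non-covert users on a multiple-access channel and describe the non-covert rates to first order. Chen and Cao~\cite{CC} study the detectability of small channel perturbations when a random overt codebook has a rate in the second-order window around capacity. Second-order asymptotics of the Gaussian broadcast channel without a warden are studied in~\cite{Tan}. To our knowledge, these works do not determine how many common nats must be given up for a given number of covert nats.

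We answer this question for the model of~\cite{AB} with any finite input alphabet, a key of any length, and randomized embedding. We keep the channel assumptions of~\cite{AB}, and we take the receiver's rate advantage over the warden to be strict whenever we construct codes with an exact backoff. Theorems~\ref{thm:ach} and~\ref{thm:con} give the optimal tradeoff among covert nats, key nats, lost common nats and relative entropy, at every scale $\ell$ with $\log n\ll\ell\ll n$, when the warden must decode every transmitted word with error at most $\epsilon\in(0,1)$. Theorem~\ref{thm:avg} extends the converse to average error in three cases, which lead to the following conclusions.
\begin{itemize}
\item If no input is redundant, the square-root law persists. We find its keyless constant whenever some perturbation of an input used at capacity has a larger divergence at the receiver than at the warden (Corollary~\ref{cor:sqrt}).
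\item If some input is redundant, the capacity-achieving distribution never uses it, but the innocent codewords can still contain it $o(n)$ times. With a sufficient key, a backoff $\ell\gg\sqrt n$ then buys exactly $(\rho+o(1))\ell$ covert nats (Corollary~\ref{cor:linear}). When $\rho>0$, any sublinear number of nats can be embedded at common rate $C$.
\item For binary inputs, we find the entire curve of covert throughput against backoff, and the throughput of~\cite{AB} is its endpoint (Corollary~\ref{cor:binary}). For binary symmetric channels and $(\log n)^2/n\ll\delta\ll1$, the longest common message compatible with that throughput has
\begin{equation}\label{eq:bsc}
nC+\sqrt{nV}\,\big(\Phi^{-1}(\epsilon)-\sqrt{2\delta}\,\big)+o(\sqrt{n\delta})
\end{equation}
nats, where $V$ is the dispersion of the warden's channel and $\Phi$ is the standard normal distribution function.
\end{itemize}

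Our codes follow the resolvability approach of~\cite{Bloch,AB}. Channel prefixing and the sum identity used in the converse are due to Csisz\'ar and K\"orner~\cite{CK}. Prefixing is used for positive covert rates in~\cite{ZWA}, and sparse auxiliary variables appear in~\cite{SW1}. Testing against a mixture of output distributions indexed by types is a device from second-order channel coding~\cite{Hayashi09}. The step specific to our problem is Lemma~\ref{lem:tail}. It charges each substituted symbol an additive cost, uniformly over all words and accurately enough to resolve losses far below the dispersion term.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:model} describes the model. Section~\ref{sec:prelim} defines the tradeoff region and states three lemmas, which are proved in the appendices. Section~\ref{sec:main} contains the theorems and their consequences.

\section{Notation}\label{sec:notation}

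Logarithms are natural. Boldface letters are sequences of length $n$, and $\bY_i^j=(Y_i,\dots,Y_j)$. We write $\HH$, $\HH_b$, $\I$, $\mathbb D$ and $\mathbb V$ for entropy, binary entropy, mutual information, relative entropy and variational distance, the last being half of the norm $\|\cdot\|_1$ of the difference. The mutual information across a channel $W$ with input distribution $p$ is $\I(p,W)$, and $\chi_2(P\Vert Q)=\sum_z(P(z)-Q(z))^2/Q(z)$. The set of distributions on $\cX$ is $\mathcal P(\cX)$, and $1_x\in\mathcal P(\cX)$ is the point mass at $x$. The total mass of a measure $\nu$ is $|\nu|$, and $t^+=\max(t,0)$.

The letters $c,c'$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$ and $\Omega(\cdot)$, they may depend on the channel and on fixed parameters, but not on $n$, on a message or on a word. We use the inequalities of Hoeffding, Bernstein and Berry--Esseen for sums of independent, uniformly bounded variables. For such a sum with variance $\Omega(n)$, the Berry--Esseen error is $O(n^{-1/2})$.

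\section{Channel model}\label{sec:model}

Alice is connected to the receiver Bob and to the warden Willie by a memoryless channel $(\cX,W_{YZ|X},\mathcal Y,\mathcal Z)$ with finite alphabets and $|\cX|\ge2$. Let $P_x=\wy(\cdot|x)$ and $Q_x=\wz(\cdot|x)$. For $p\in\mathcal P(\cX)$, let $P_p=\sum_xp(x)P_x$ and $Q_p=\sum_xp(x)Q_x$. A boldface subscript denotes a product, as in $Q_\bx=\prod_iQ_{x_i}$. The following assumptions are those of~\cite{AB}, written for a general alphabet, and they are in force throughout.
\begin{itemize}
\item For $a\ne x$, we have $P_a\ll P_x$, $Q_a\ll Q_x$ and $Q_a\neq Q_x$. After unused outputs are removed, all $P_x$ and $Q_x$ are therefore strictly positive.
\item The capacity $C$ of $\wz$ is attained by a unique input distribution $\Lambda$.
\item $\I(\Lambda,\wy)\ge C$.
\end{itemize}

A code has a common message $W_2$ and a key $S$, uniform on sets of sizes $M_2$ and $K$. Only Alice and Bob know the key, and the code is keyless if $K=1$. Under hypothesis $H_0$, Alice sets $W_1=0$ and sends the deterministic innocent codeword $\ba_{W_2}$. Under $H_1$, the covert message $W_1$ is uniform on $\{1,\dots,M_1\}$, and Alice sends a possibly random function $\bX$ of the independent variables $(W_1,W_2,S)$. Bob is not told the hypothesis. He estimates $(W_1,W_2)$ from $(\bY,S)$, and $\pB$ is the sum of his error probabilities under $H_0$ and $H_1$.

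Willie decodes $W_2$ with disjoint sets $\cD_j\subseteq\mathcal Z^n$. His average and maximal errors are
\begin{equation}
\pW\eqdef\max_{h\in\{0,1\}}\PP(\bZ\notin\cD_{W_2}\mid H_h),\qquad
\pM\eqdef\max_j\max_{\bx\in\mathcal C_j}Q_\bx(\cD_j^c),
\end{equation}
where $\mathcal C_j$ contains all words that Alice may send when $W_2=j$, including $\ba_j$. Clearly $\pW\le\pM$. In~\cite{AB}, the two terms in $\pW$ are added, which makes no difference when errors vanish. Let $\widehat Q_j$ be the distribution of $\bZ$ given $H_1$ and $W_2=j$. As in~\cite{AB}, covertness must hold for each common message, so we measure it by
\begin{equation}
\delta\eqdef\max_j\D{\widehat Q_j}{Q_{\ba_j}}.
\end{equation}

Fix $\epsilon\in(0,1)$ and set
\begin{equation}
V\eqdef\sum_a\Lambda(a)\,\mathrm{Var}_{Q_a}\Big(\log\frac{Q_a}{Q_\Lambda}\Big),\qquad
m_n\eqdef nC+\sqrt{nV}\,\Phi^{-1}(\epsilon).
\end{equation}
Since the $Q_a$ are positive and distinct, $C>0$ and $V>0$. The longest message that can be sent to Willie alone with error $\epsilon$ has $m_n+O(\log n)$ nats~\cite{Strassen,PPV}. Thus $m_n-\log M_2$ measures the loss suffered by the common message.

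Finally, fix a scale $\ell=\ell_n$ with $\ell/\log n\to\infty$ and $\ell/n\to0$. A quantity of size $\ngl$ then keeps that size when multiplied by a power of $n$. For $r,d\in[0,\infty)$ and $k,b\in[0,\infty]$, a sequence of codes has \emph{parameters} $(r,k,b,d)$ if $\pB\to0$, $\log M_2\ge nC-o(n)$, and
\begin{equation}\label{eq:par}
\begin{aligned}
\log M_1&\ge(r-o(1))\ell,&\log K&\le(k+o(1))\ell,\\
\log M_2&\ge m_n-(b+o(1))\ell,&\qquad\delta&\le(d+o(1))\ell^2/n.
\end{aligned}
\end{equation}
A constraint with an infinite parameter is void. The problem of~\cite{AB} corresponds to $|\cX|=2$, $K=1$, $\ell=\sqrt{n\delta}$, $d=1$ and $b=\infty$.

\section{Preliminaries}\label{sec:prelim}

Let $\cS$ be the support of $\Lambda$. Let $\cR$ be the set of redundant inputs, that is, those $a$ for which $Q_a$ is in the convex hull of $\{Q_x:x\ne a\}$. Define $g(x)\eqdef C-\D{Q_x}{Q_\Lambda}$. The optimality conditions for capacity give $g\ge0$, with equality on $\cS$. Strict convexity of $\D{\cdot}{Q_\Lambda}$ gives $g>0$ on $\cR$, so $\cR$ and $\cS$ are disjoint. For every $\lambda\in\mathcal P(\cX)$,
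\begin{equation}\label{eq:gap}
\I(\lambda,\wz)=C-\sum_x\lambda(x)g(x)-\D{Q_\lambda}{Q_\Lambda}.
\end{equation}

The \emph{cost} of sending $x$ where the innocent symbol is $a$ is
\begin{equation}\label{eq:kappa}
\kappa(a,x)\eqdef\D{Q_x}{Q_a}+g(x)=C-\sum_zQ_x(z)\log\frac{Q_a(z)}{Q_\Lambda(z)}.
\end{equation}
We extend $\kappa$ and $g$ to words by summing over positions. The cost is nonnegative, and
\begin{equation}\label{eq:kpos}
\kappa(a,x)\ge c\quad\text{if $x\ne a$ or $a\in\cR$.}
\end{equation}
For $a\notin\cR$ and $p\in\mathcal P(\cX)$, we also have
\begin{equation}\label{eq:nonred}
\D{P_p}{P_a}+\D{Q_p}{Q_a}\le c\,(1-p(a))\le c'\|Q_p-Q_a\|_1 .
\end{equation}
The first inequality is convexity. The second holds because $Q_a$ is at positive distance from the convex hull of the other $Q_x$.

A \emph{design} is a family $\nu=(\nu_a)_{a\in\cS\cup\cR}$ of finitely supported nonnegative measures on $\mathcal P(\cX)$ such that the vectors
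\begin{equation}
v_a\eqdef\int(Q_p-Q_a)\,\nu_a(dp)
\end{equation}
vanish for all $a\in\cR$. Informally, Alice draws her input from $p$ in about $\ell\nu_a(\{p\})$ of the positions where the innocent symbol is $a$. Put $\widetilde P_a=|\nu_a|^{-1}\int P_p\,\nu_a(dp)$ if $a\in\cR$ and $\nu_a\ne0$, and $\widetilde P_a=P_a$ otherwise. Define
\begin{align}
I_Y(\nu)&\eqdef\sum_a\int\D{P_p}{\widetilde P_a}\,\nu_a(dp),&
I_Z(\nu)&\eqdef\sum_a\int\D{Q_p}{Q_a}\,\nu_a(dp),\\
\Gamma(\nu)&\eqdef\sum_a\int\sum_xp(x)\kappa(a,x)\,\nu_a(dp),&
\chi(\nu)&\eqdef\sum_{a\in\cS}\frac1{2\Lambda(a)}\sum_z\frac{v_a(z)^2}{Q_a(z)}.
\end{align}
By~\eqref{eq:kappa} and $v_a=0$, an input $a\in\cR$ contributes exactly $|\nu_a|g(a)$ to $\Gamma(\nu)$.

The region $\cT$ consists of all $(r,k,b,d)$ such that, for every $\eta>0$, some design satisfies
\begin{equation}\label{eq:region}
I_Y(\nu)\ge r-\eta,\quad I_Z(\nu)-I_Y(\nu)\le k+\eta,\quad\Gamma(\nu)\le b+\eta,\quad\chi(\nu)\le d+\eta .
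\end{equation}
This region is closed. The measure $\nu_a$ enters $v_a$ and the four functionals only through the vector
\begin{equation}\label{eq:moments}
\int\big(1,\,p,\,\HH(P_p),\,\HH(Q_p)\big)\,\nu_a(dp),
\end{equation}
and the dependence is continuous. By Carath\'eodory's theorem, $|\cX|+2$ atoms per measure suffice, and the vectors~\eqref{eq:moments} with $|\nu_a|$ at most a given constant form a compact set.

Each design defines a covert process, which extends the one in~\cite{AB}. Choose integers $n_a$ summing to $n$, with $n_a=\lfloor\ell|\nu_a|\rfloor$ on $\cR$, $n_a=n\Lambda(a)+O(\ell)$ on $\cS$, and $n_a=0$ elsewhere. Let $\lambda_\nu$ be the type $(n_a/n)_a$. Given a word $\ba$ of this type, draw independent elements $U_1,\dots,U_n$ of $\mathcal P(\cX)$ as follows. If $a_i=a\in\cR$, then $U_i$ has distribution $\nu_a/|\nu_a|$. If $a_i=a\in\cS$, then $U_i$ has distribution $(\ell/n_a)\nu_a$, completed by putting the missing mass on $1_a$. Draw $X_i\sim U_i$ independently, and denote the resulting product distributions of $\bY$ and $\bZ$ by $\overline P_\ba$ and $\overline Q_\ba$.

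\begin{lemma}\label{lem:process}
Uniformly over words $\ba$ of type $\lambda_\nu$,
\begin{equation}\label{eq:procD}
\D{\overline Q_\ba}{Q_\ba}=(1+o(1))\,\chi(\nu)\,\ell^2/n.
\end{equation}
For each $\eta>0$, except with probability $\ngl$, the variables
\[
\log\frac{P_\bU(\bY)}{\overline P_\ba(\bY)},\qquad\log\frac{Q_\bU(\bZ)}{\overline Q_\ba(\bZ)},\qquad\kappa(\ba,\bX)
\]
are within $\eta\ell$ of $\ell I_Y(\nu)$, $\ell I_Z(\nu)$ and $\ell\Gamma(\nu)$, respectively.
\end{lemma}

The next lemma explains the name of $\kappa$. Let $Q^\circ$ be the uniform mixture of $Q_\lambda^{\otimes n}$ over all types $\lambda$ of length-$n$ words, and let $\imath(\ba;\bz)\eqdef\log(Q_\ba(\bz)/Q^\circ(\bz))$.

\begin{lemma}\label{lem:tail}
(a) Fix $\eta\in(0,1)$. Uniformly over $\ba,\bx\in\cX^n$ and $s\in\mathbb R$,
\begin{equation}
Q_\bx\big(\imath(\ba;\bZ)\ge s\big)\le\Phi\Big(\frac{nC-s-(1-\eta)\kappa(\ba,\bx)+\eta\ell}{\sqrt{nV}}\Big)+O(n^{-1/2}).
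\end{equation}
(b) Fix $\zeta>0$ and let $s\ge nC-o(n)$. Then $Q_\ba(\imath(\ba;\bZ)\ge s)\to0$, uniformly over words $\ba$ whose type $\lambda$ satisfies $\|\lambda-\Lambda\|_1\ge\zeta$.
\end{lemma}

The last lemma extracts a design from an embedding into one innocent word. For a word $\ba$ and a random input $\bX$, let $n_a$ be the number of positions with $a_i=a$, let $\bar p_a$ be the average distribution of $X_i$ over these positions, and let $\widehat Q$ be the distribution of $\bZ$. Since $Q_\ba$ is a product, subadditivity of entropy and convexity give
\begin{equation}\label{eq:super}
\sum_an_a\D{Q_{\bar p_a}}{Q_a}\le\D{\widehat Q}{Q_\ba}.
\end{equation}

\begin{lemma}\label{lem:single}
For each large $n$, let $\ba\in\cX^n$ and let $(W_1,S,\bX)$ have an arbitrary joint distribution, where $W_1$ and $S$ take $M_1$ and $K$ values and $\bX$ is the channel input. Assume the following.
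\begin{enumerate}
\item $\log M_1\ge(r-o(1))\ell$, $\log K\le(k+o(1))\ell$, $\HH(W_1|S)\ge\log M_1-O(1)$, and $W_1$ can be estimated from $(\bY,S)$ with vanishing error.
\item $\D{\widehat Q}{Q_\ba}=o(\ell)$ and $\sum_an_a\D{Q_{\bar p_a}}{Q_a}\le(d+o(1))\ell^2/n$.
\item $\E\kappa(\ba,\bX)\le(b+o(1))\ell$, where $b<\infty$ or $\cR=\emptyset$.
\item The type of $\ba$ tends to $\Lambda$, or $d=0$.
\end{enumerate}
Then $(r,k,b,d)\in\cT$.
\end{lemma}

\section{Main result}\label{sec:main}

Theorems~\ref{thm:ach} and~\ref{thm:con} together show that, if $\I(\Lambda,\wy)>C$, $r>0$ and $b<\infty$, codes with parameters $(r,k,b,d)$ and $\pM\le\epsilon$ exist if and only if $(r,k,b,d)\in\cT$.

\begin{theorem}\label{thm:ach}
Let $\nu$ be a design, and let the finite numbers $r>0$, $k\ge0$ and $b$ satisfy
\begin{equation}
r<I_Y(\nu),\qquad r+k>I_Z(\nu),\qquad b>\Gamma(\nu).
\end{equation}
There exist codes with $M_1=\lceil e^{r\ell}\rceil$, $K=\lceil e^{k\ell}\rceil$, $\pB\to0$ and
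\begin{equation}\label{eq:achD}
\delta\le(1+o(1))\,\chi(\nu)\,\ell^2/n+\ngl
\end{equation}
that have whichever of the following two properties we choose:
\begin{enumerate}
\item[(a)] $\log M_2=nC-o(n)$ and $\pM\to0$;
\item[(b)] provided that $\I(\Lambda,\wy)>C$: $M_2=\lceil e^{m_n-b\ell}\rceil$ and $\pM\le\epsilon$ for large $n$.
\end{enumerate}
The codes are keyless if $k=0$. Moreover, if $\I(\Lambda,\wy)>C$, every point of $\cT$ with $r>0$ gives the parameters of a sequence of codes with $\pM\le\epsilon$.
\end{theorem}

\begin{proof}
We prove (b) first. Fix $\Gamma(\nu)<b_1<b_2<b$, and put $s=m_n-b_2\ell$ and $\lambda=\lambda_\nu$.

\paragraph{Random code generation}
Draw $2M_2$ innocent codewords independently and uniformly from the words of type $\lambda$. Say that $j$ \emph{passes} at Willie if $\log(Q_{\ba_j}(\bz)/Q_\lambda^{\otimes n}(\bz))\ge s$, and at Bob if $\log(P_{\ba_j}(\by)/P_\lambda^{\otimes n}(\by))\ge s$. Each receiver decodes the common message as the unique index that passes, if there is one. Let $\cF_j^Z$ and $\cF_j^Y$ be the sets of outputs at which an index other than $j$ passes.

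The uniform distribution on the type class is at most $(n+1)^{|\cX|}\lambda^{\otimes n}$. By Markov's inequality and the union bound, any fixed output therefore belongs to $\cF_j^Z$, or to $\cF_j^Y$, with probability at most $2M_2(n+1)^{|\cX|}e^{-s}=\ngl$. These sets are independent of $\ba_j$. Hence some codebook has $M_2$ indices $j$ with
\begin{equation}\label{eq:confusion}
Q_{\ba_j}(\cF_j^Z)+\overline Q_{\ba_j}(\cF_j^Z)+P_{\ba_j}(\cF_j^Y)+\overline P_{\ba_j}(\cF_j^Y)\le\ngl.
\end{equation}
We keep only these indices, which can only shrink the sets $\cF_j^Z$ and $\cF_j^Y$.

Call a word $\bx$ \emph{admissible} for $j$ if $\kappa(\ba_j,\bx)\le b_1\ell$ and $Q_\bx(\cF_j^Z)+P_\bx(\cF_j^Y)\le1/n$. The word $\ba_j$ is admissible, by~\eqref{eq:confusion} and because $\kappa(\ba_j,\ba_j)=\sum_{a\in\cR}n_ag(a)\le\ell\Gamma(\nu)$. By Lemma~\ref{lem:process}, \eqref{eq:confusion} and Markov's inequality, the covert process of $\ba_j$ produces an inadmissible word with probability $\ngl$.

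For each $j$, draw $M_1K$ independent copies of the sequence $\bU$ of that process, one for each pair of covert message and key. Under $H_1$, Alice selects the copy indexed by $(W_1,S)$ and draws a \emph{tentative} word with independent symbols $X_i\sim U_i$. She sends it if it is admissible, and sends $\ba_j$ otherwise.

\paragraph{Reliability of the common message}
Let $\bx$ be admissible for $j$, with type $\lambda'$. By~\eqref{eq:kpos}, it differs from $\ba_j$ in $O(\ell)$ positions, so both $\lambda$ and $\lambda'$ are within $O(\ell/n)$ of $\Lambda$. By~\eqref{eq:kappa}, Willie's statistic for $j$ has, under $Q_\bx$, the mean
\begin{equation}
nC-\kappa(\ba_j,\bx)+n\D{Q_{\lambda'}}{Q_\lambda}-n\D{Q_{\lambda'}}{Q_\Lambda}\ge nC-b_1\ell-O(\ell^2/n).
\end{equation}
Its variance is $nV+O(\ell)$, so its standard deviation is $\sqrt{nV}+o(\ell)$. As $b_2>b_1$ and $\ell^2/n=o(\ell)$, the Berry--Esseen inequality bounds the probability that $j$ does not pass by
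\begin{equation}
\Phi\big(\Phi^{-1}(\epsilon)-c\,\ell/\sqrt n\big)+O(n^{-1/2})\le\epsilon-1/n
\end{equation}
for large $n$, where we used $\ell\to\infty$. Adding $Q_\bx(\cF_j^Z)\le1/n$ gives $\pM\le\epsilon$. Bob's statistic has mean $n\I(\Lambda,\wy)+O(\ell)$ and variance $O(n)$. Since $\I(\Lambda,\wy)>C$, Chebyshev's inequality shows that his error on the common message vanishes, uniformly over admissible words.

\paragraph{Reliability of the covert message}
Choose $\tau$ with $r<\tau<I_Y(\nu)$. After decoding $j$, Bob examines the $M_1$ sequences indexed by his key and accepts those with $\log(P_\bU(\by)/\overline P_{\ba_j}(\by))\ge\tau\ell$. He outputs the index of the first accepted sequence, or $0$ if there is none. Since $\E P_\bU=\overline P_{\ba_j}$, a sequence that is independent of $\bY$ is accepted with probability at most $e^{-\tau\ell}$. A false acceptance thus has probability at most $M_1e^{-\tau\ell}=\ngl$, both under $H_0$ and when the tentative word is sent. In the latter case, Lemma~\ref{lem:process} shows that the correct sequence is rejected with probability $\ngl$. These probabilities are averaged over the covert codebook, with the correct $j$ supplied to Bob.

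\paragraph{Channel resolvability analysis}
Let $\widehat Q'_j$ be the distribution that the tentative word would induce at Willie, and choose $\tau'$ with $I_Z(\nu)<\tau'<r+k$. The resolvability bound of~\cite[Lemma~2]{Hayashi06}, for $M_1K$ independent codewords, states that
\begin{equation}
\E\,\mathbb V(\widehat Q'_j,\overline Q_{\ba_j})\le\PP\Big(\log\frac{Q_\bU(\bZ)}{\overline Q_{\ba_j}(\bZ)}>\tau'\ell\Big)+\frac12\sqrt{\frac{e^{\tau'\ell}}{M_1K}}.
\end{equation}
By Lemma~\ref{lem:process}, the right-hand side is $\ngl$.

\paragraph{Identification of a specific code}
For each $j$, add this variational distance, the covert decoding errors, and the probability that the tentative word is inadmissible. The sum has expectation $\ngl$, and we fix a covert codebook for which it is no larger than its expectation. Replacing inadmissible words changes every probability by at most $\ngl$. Hence $\pB\to0$ and $t\eqdef\mathbb V(\widehat Q_j,\overline Q_{\ba_j})\le\ngl$. The entropies of these two distributions differ by at most $tn\log|\mathcal Z|+\HH_b(t)$, and $|\log Q_{\ba_j}(\bz)|=O(n)$. Therefore
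\begin{equation}
\big|\D{\widehat Q_j}{Q_{\ba_j}}-\D{\overline Q_{\ba_j}}{Q_{\ba_j}}\big|\le O(nt)+\HH_b(t)\le\ngl,
\end{equation}
and~\eqref{eq:achD} follows from~\eqref{eq:procD}. This proves (b).

\paragraph{Remaining statements}
For (a), choose $\Delta=o(n)$ with $\Delta/(\ell+\sqrt n)\to\infty$, and use $s=nC-\Delta$ and $M_2=\lceil e^{nC-2\Delta}\rceil$. The bound~\eqref{eq:confusion} still holds. At both receivers, the statistic of the correct index has mean at least $nC-O(\ell)$ and variance $O(n)$, so this index passes with probability tending to one. The other steps are unchanged.

For the last statement, let $\eta<r/2$ and let $\nu$ satisfy~\eqref{eq:region}. Apply (b) with the three numbers $I_Y(\nu)-\eta$, $(I_Z(\nu)-I_Y(\nu))^++2\eta$ and $\Gamma(\nu)+\eta$, and let $\eta$ tend to zero sufficiently slowly with $n$.
\end{proof}

\begin{theorem}\label{thm:con}
If a sequence of codes has parameters $(r,k,b,d)$ with $b<\infty$ and satisfies $\pM\le\epsilon$, then $(r,k,b,d)\in\cT$.
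\end{theorem}

\begin{proof}
We start with three bounds that do not depend on the error criterion. Let $\PP_j$ and $\E_j$ refer to $H_1$ and $W_2=j$. Put $u=\Phi^{-1}(1-\epsilon)$ and $\pi_j=M_2Q^\circ(\cD_j)$. The decoding sets are disjoint, so the average of $\pi_j$ is at most one. Splitting $\cD_j$ according to the value of $\imath(\ba_j;\bz)$ gives
\begin{equation}\label{eq:H0}
Q_{\ba_j}(\cD_j)\le Q_{\ba_j}\big(\imath(\ba_j;\bZ)\ge\log M_2-\ell\big)+e^{-\ell}\pi_j.
\end{equation}

Next, fix $\eta\in(0,1)$, let $s=\log M_2-2\eta\ell$, and define
\[
\xi_j(\bx)\eqdef Q_\bx\big(\bZ\in\cD_j,\ \imath(\ba_j;\bZ)<s\big).
\]
For large $n$, we have $nC-s\le u\sqrt{nV}+(b+3\eta)\ell$. Lemma~\ref{lem:tail}(a) then yields, for all $j$ and $\bx$,
\begin{equation}\label{eq:key}
Q_\bx(\cD_j)\le\Phi\Big(u+\frac{(b+4\eta)\ell-(1-\eta)\kappa(\ba_j,\bx)}{\sqrt{nV}}\Big)+\xi_j(\bx)+O(n^{-1/2}).
\end{equation}

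Covertness controls $\xi_j$. With $L=\widehat Q_j/Q_{\ba_j}$, the divergence $\D{\widehat Q_j}{Q_{\ba_j}}$ is the $Q_{\ba_j}$-mean of the nonnegative function $L\log L-L+1$. Hence $\widehat Q_j(\log L>\eta\ell)\le\delta/(\eta\ell-1)$. Where $\log L\le\eta\ell$ and $\imath(\ba_j;\bz)<s$, we have $\widehat Q_j(\bz)\le e^{-\eta\ell}M_2Q^\circ(\bz)$. Since $\delta=O(\ell^2/n)$,
\begin{equation}\label{eq:xi}
\E_j\xi_j(\bX)\le O(\ell/n)+e^{-\eta\ell}\pi_j.
\end{equation}

By Markov's inequality, for each $n$ there is a message $j$ with $\pi_j\le3$ for which Bob's conditional error is at most $3\pB$. Fix it and write $\ba=\ba_j$. The left-hand side of~\eqref{eq:H0} is at least $1-\epsilon$, so Lemma~\ref{lem:tail}(b) forces the type of $\ba$ to tend to $\Lambda$. In view of~\eqref{eq:super} and $\ell^2/n=o(\ell)$, conditions 1, 2 and 4 of Lemma~\ref{lem:single} hold. It remains to bound the mean cost.

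Let $E$ be the event $(1-\eta)\kappa(\ba,\bX)>(b+5\eta)\ell$, and let $w=\PP_j(E)$. Every transmitted word satisfies $Q_\bx(\cD_j)\ge\Phi(u)$. On $E$, inequality~\eqref{eq:key} therefore gives
\[
\xi_j(\bX)\ge\Phi(u)-\Phi\big(u-\eta\ell/\sqrt{nV}\big)-O(n^{-1/2})\ge c\min(1,\ell/\sqrt n).
\]
Together with~\eqref{eq:xi}, this implies
\begin{equation}\label{eq:w}
w=O(\ell/n+n^{-1/2}).
\end{equation}
In particular, some word has cost $O(\ell)$. By~\eqref{eq:kpos}, $\kappa(\ba,\ba)\le c\,\kappa(\ba,\bx)$ for every $\bx$, so $\kappa(\ba,\ba)=O(\ell)$.

Suppose $w>0$, and let $\widehat Q_E$ be the distribution of $\bZ$ given $E$. Conditioning on the indicator of $E$ raises the divergence by the mutual information between that indicator and $\bZ$, so
\begin{equation}\label{eq:cond}
w\,\D{\widehat Q_E}{Q_\ba}\le\delta+\HH_b(w).
\end{equation}
Under $Q_\ba$, the variable $\Psi=\log(Q_\ba(\bZ)/Q_\Lambda^{\otimes n}(\bZ))$ is a sum of $n$ independent bounded terms. By Hoeffding's lemma and the variational formula for relative entropy, its means under $\widehat Q_E$ and $Q_\ba$ differ by at most $c\,(n\D{\widehat Q_E}{Q_\ba})^{1/2}$. By~\eqref{eq:kappa}, its mean under $Q_\bx$ is $nC-\kappa(\ba,\bx)$. Consequently,
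\begin{equation}\label{eq:tailcost}
w\,\E_j[\kappa(\ba,\bX)\mid E]\le w\,\kappa(\ba,\ba)+c\sqrt{nw\delta+nw\HH_b(w)}.
\end{equation}
By~\eqref{eq:w}, $nw\delta=o(\ell^2)$ and $nw\HH_b(w)=O((1+\ell^2/n)\log n)=o(\ell^2)$. The right-hand side of~\eqref{eq:tailcost} is thus $o(\ell)$. Whether or not $w>0$, we obtain
\[
\E_j\kappa(\ba,\bX)\le\frac{b+5\eta}{1-\eta}\,\ell+o(\ell).
\]
The choice of $j$ did not depend on $\eta$, so condition 3 holds, and Lemma~\ref{lem:single} completes the proof.
\end{proof}

\begin{theorem}\label{thm:avg}
Let a sequence of codes have parameters $(r,k,b,d)$ and satisfy $\pW\le\epsilon$. Then $(r,k,b,d)\in\cT$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\cR=\emptyset$ and $b=\infty$;
\item[(ii)] $\ell/\sqrt n\to\infty$, $\delta=O(1)$, $d=0$ and $b<\infty$;
\item[(iii)] $|\cX|=2$, $\ell=o(\sqrt n)$ and $b<\infty$.
\end{enumerate}
\end{theorem}

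We make no claim about the converse under average error outside these cases.

\begin{proof}
We keep the notation of the previous proof. Call $j$ \emph{reliable} if Bob's conditional error is at most $(\pB)^{1/2}$. All but a vanishing fraction of the messages are reliable. Given $\zeta>0$, call $j$ \emph{central} if the type of $\ba_j$ is within $\zeta$ of $\Lambda$. By~\eqref{eq:H0}, which also holds for $b=\infty$, and by Lemma~\ref{lem:tail}(b),
\begin{equation}\label{eq:central}
1-\epsilon\le\frac1{M_2}\sum_{j\text{ central}}Q_{\ba_j}\big(\imath(\ba_j;\bZ)\ge\log M_2-\ell\big)+o(1).
\end{equation}
We let $\zeta\to0$ slowly enough that~\eqref{eq:central} remains true.

\emph{Case (i).} By~\eqref{eq:central}, a fraction at least $1-\epsilon-o(1)$ of the messages is central. Apply Lemma~\ref{lem:single} to one that is also reliable.

\emph{Case (ii).} Fix $\eta\in(0,1)$, and let $G$ be the event $(1-\eta)\kappa(\ba_j,\bX)\le(b+5\eta)\ell$. Outside $G$, the first term on the right of~\eqref{eq:key} vanishes uniformly, because $\ell/\sqrt n\to\infty$. Averaging~\eqref{eq:key} and using~\eqref{eq:xi} shows that the average of $\PP_j(G)$ is at least $1-\epsilon-o(1)$. Hence some reliable $j$ has $\PP_j(G)\ge(1-\epsilon)/2$.

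Condition $(W_1,S,\bX)$ on $G$ for this $j$. The channel is unchanged, and probabilities increase by at most a constant factor. Thus Bob's error still vanishes, and $\HH(W_1|S)\ge\HH(W_1,S)-\log K\ge\log M_1-O(1)$. As in~\eqref{eq:cond}, the new divergence is $O(1)=o(\ell^2/n)$. Lemma~\ref{lem:single} gives $(r,k,(b+5\eta)/(1-\eta),0)\in\cT$, and we let $\eta\to0$.

\emph{Case (iii).} Here $\cS=\cX$, $\cR=\emptyset$ and $\kappa(a,a)=0$. By Lemma~\ref{lem:tail}(a) and $\ell=o(\sqrt n)$, each summand in~\eqref{eq:central} is at most $1-\epsilon+o(1)$. All but a vanishing fraction of the messages are therefore central.

By~\eqref{eq:nonred}, Pinsker's inequality and~\eqref{eq:super}, the mean number of substituted symbols is $O(\sqrt{n\delta})$. Hence $\E_j\kappa(\ba_j,\bX)=O(\ell)$ for every $j$. Choose $\omega\to\infty$ with $\omega\ell=o(\sqrt n)$. Set $\bX'=\bX$ if $\kappa(\ba_j,\bX)\le\omega\ell$, and $\bX'=\ba_j$ otherwise. Then $\PP_j(\bX'\ne\bX)=O(1/\omega)$.

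Inequality~\eqref{eq:key} for $\bX$ remains true when $\kappa(\ba_j,\bX)$ is replaced by the smaller $\kappa(\ba_j,\bX')$. The argument of $\Phi$ then differs from $u$ by a quantity that is uniformly $o(1)$ and has mean absolute value $O(\ell/\sqrt n)$. Expanding $\Phi$ to first order, averaging, and using~\eqref{eq:xi}, we find
\begin{equation}
1-\epsilon\le\Phi(u)+\frac{\Phi'(u)}{\sqrt{nV}}\Big((b+4\eta)\ell-\frac{1-\eta}{M_2}\sum_j\E_j\kappa(\ba_j,\bX')\Big)+o\Big(\frac\ell{\sqrt n}\Big).
\end{equation}
Since $\Phi(u)=1-\epsilon$ and $\eta$ is arbitrary, the average of $\E_j\kappa(\ba_j,\bX')$ is at most $(b+o(1))\ell$. For any $b'>b$, Markov's inequality shows that the fraction of messages with $\E_j\kappa(\ba_j,\bX')\le b'\ell$ is bounded away from zero. Choose one that is reliable and central.

We apply Lemma~\ref{lem:single} to $\bX'$. Bob's error still vanishes. By convexity and the argument for~\eqref{eq:cond}, the divergence induced by $\bX'$ is at most $\delta+\log2=o(\ell)$. Passing from $\bX$ to $\bX'$ does not increase $1-\bar p_a(a)$. For binary inputs, $\D{Q_{\bar p_a}}{Q_a}$ is an increasing function of this number, so the second part of condition 2 is preserved. Hence $(r,k,b',d)\in\cT$, and we let $b'\to b$.
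\end{proof}

We now evaluate the region in these three cases. In Corollaries~\ref{cor:sqrt} and~\ref{cor:binary}, $\delta_n$ is a prescribed sequence with $\delta_n\to0$ and $n\delta_n/(\log n)^2\to\infty$, and we take $\ell=\sqrt{n\delta_n}$. By~\eqref{eq:achD}, a design with $\chi(\nu)<1$ then yields $\delta\le\delta_n$ for large $n$.

\begin{corollary}\label{cor:sqrt}
Suppose that $\cR=\emptyset$ and that $\D{P_p}{P_a}>\D{Q_p}{Q_a}$ for some $a\in\cS$ and $p\in\mathcal P(\cX)$. Over keyless codes with $\log M_2/n\to C$, $\pB\to0$, $\pW\to0$ and $\delta\le\delta_n$, the supremum of $\liminf\log M_1/\sqrt{n\delta_n}$ is
\begin{equation}\label{eq:L0}
\sup\{I_Y(\nu):\ I_Y(\nu)>I_Z(\nu),\ \chi(\nu)\le1\}\in(0,\infty).
\end{equation}
\end{corollary}

\begin{proof}
A small atom at $p$ gives a design $\nu^\circ$ with $I_Y(\nu^\circ)>I_Z(\nu^\circ)$ and $\chi(\nu^\circ)\le1/2$, so~\eqref{eq:L0} is positive. It is finite by~\eqref{eq:nonred}. For achievability, multiply a feasible design by a factor just below one and apply Theorem~\ref{thm:ach}(a) with $k=0$.

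Conversely, if throughput $r$ is achieved, then $(r,0,\infty,1)\in\cT$ by Theorem~\ref{thm:avg}(i). When $\cR=\emptyset$, the functionals $I_Y$ and $I_Z$ are linear and $\chi$ is convex. Fix $t\in(0,1)$, and let $\nu$ satisfy~\eqref{eq:region} with $\eta$ small enough. Then $(1-t)\nu+t\nu^\circ$ is feasible in~\eqref{eq:L0} and has $I_Y\ge(1-t)(r-\eta)$. Let $\eta$ and then $t$ tend to zero.
\end{proof}

\begin{corollary}\label{cor:linear}
Suppose that $\cR\ne\emptyset$, $\I(\Lambda,\wy)>C$, $\ell/\sqrt n\to\infty$ and $\ell=o(n)$. Over codes with any key length, $\log M_2\ge nC-\ell$, $\pB\to0$, $\pW\le\epsilon$ and $\delta\to0$, the supremum of $\liminf\log M_1/\ell$ is
\begin{equation}\label{eq:rho}
\rho\eqdef\max_{a\in\cR}\ \max_{p:\,Q_p=Q_a}\ \frac{\I(p,\wy)}{C-\D{Q_a}{Q_\Lambda}}.
\end{equation}
If a maximizer satisfies $\I(p,\wy)>\I(p,\wz)$, keyless codes have the same supremum.
\end{corollary}

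\begin{proof}
Since $m_n=nC+o(\ell)$, Theorem~\ref{thm:avg}(ii) applies with $b=1$ and $k=\infty$. In any design, the inputs in $\cS$ contribute $O(\sqrt{\chi(\nu)})$ to $I_Y(\nu)$, by~\eqref{eq:nonred}. For $a\in\cR$ with $\nu_a\neq0$, let $\bar p$ be the barycenter of $\nu_a/|\nu_a|$, so that $Q_{\bar p}=Q_a$ and $P_{\bar p}=\widetilde P_a$. By convexity, $a$ contributes at most $|\nu_a|\I(\bar p,\wy)\le\rho|\nu_a|g(a)$. Thus $I_Y(\nu)\le\rho\Gamma(\nu)+O(\sqrt{\chi(\nu)})$, which proves the upper bound.

If $\rho>0$, take a maximizer $(a,p)$ and $t\in(0,1)$. Let $\nu_a$ put mass $tp(x)/g(a)$ on each $1_x$, and let the other measures be zero. This design has $I_Y=t\rho$, $I_Z=t\,\I(p,\wz)/g(a)$, $\Gamma=t$ and $\chi=0$. Theorem~\ref{thm:ach}(b) gives the lower bound with $\delta\le\ngl$, and allows $k=0$ when $I_Y>I_Z$. If $\rho=0$, we only need some sequence of codes meeting the constraints. Theorem~\ref{thm:ach}(b) provides one at scale $n^{1/4}$, from a design that replaces some $a\in\cS$ by an input $x$ with $P_x\ne P_a$.
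\end{proof}

If the $P_x$ are distinct, then $\rho>0$, because a redundant $Q_a$ is a mixture involving at least two inputs. For such channels, with an unrestricted key and $\I(\Lambda,\wy)>C$, the square-root law at common rate $C$ thus holds exactly when no input is redundant.

For binary inputs, write $A_a=\D{P_{1-a}}{P_a}$, $B_a=\D{Q_{1-a}}{Q_a}$ and $\chi^{(a)}=\chi_2(Q_{1-a}\Vert Q_a)$, and define
\begin{equation}
r^*\eqdef\Big(2\sum_a\frac{\Lambda(a)A_a^2}{\chi^{(a)}}\Big)^{1/2},\qquad
b^*\eqdef\frac2{r^*}\sum_a\frac{\Lambda(a)A_aB_a}{\chi^{(a)}}.
\end{equation}
By the Cauchy--Schwarz inequality, $r^*$ is the throughput in~\cite[Theorem~1]{AB}. The inequality $r^*>b^*$ is the advantage condition of that theorem, evaluated at the maximizing parameter $\gamma$, which is where its proof needs the condition.

\begin{corollary}\label{cor:binary}
Let $\cX=\{0,1\}$, $\I(\Lambda,\wy)>C$ and $0<b<\infty$. Over codes with any key length, $\log M_2\ge m_n-b\sqrt{n\delta_n}$, $\pB\to0$, $\pW\le\epsilon$ and $\delta\le\delta_n$, the supremum of $\liminf\log M_1/\sqrt{n\delta_n}$ is
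\begin{equation}\label{eq:F}
F(b)\eqdef\max\Big\{\sum_a\mu_aA_a:\ \mu_0,\mu_1\ge0,\ \sum_a\mu_aB_a\le b,\ \sum_a\frac{\mu_a^2\chi^{(a)}}{2\Lambda(a)}\le1\Big\}.
\end{equation}
We have $F(b)<r^*$ for $b<b^*$, and $F(b)=r^*$ for $b\ge b^*$. If $r^*>b^*$, keyless codes have the same supremum for every $b$.
\end{corollary}

\begin{proof}
For a design, put $\mu_a=\int p(1-a)\,\nu_a(dp)$. Then $\Gamma=\sum_a\mu_aB_a$ and $\chi=\sum_a\mu_a^2\chi^{(a)}/(2\Lambda(a))$, while convexity gives $I_Y\le\sum_a\mu_aA_a$. Theorem~\ref{thm:avg}(iii) and compactness give the upper bound.

Let $\mu$ attain~\eqref{eq:F} and let $t\in(0,1)$. The design in which $\nu_a$ puts mass $t\mu_a$ on $1_{1-a}$ has $I_Y=tF(b)$, $I_Z=\Gamma=t\sum_a\mu_aB_a<b$ and $\chi<1$. Theorem~\ref{thm:ach}(b) gives the lower bound.

Without the constraint involving $b$, the unique maximizer is $\mu_a^*=2\Lambda(a)A_a/(\chi^{(a)}r^*)$, with value $r^*$ and $\sum_a\mu_a^*B_a=b^*$. This proves the statement about $b^*$. Finally, let $r^*>b^*$. If $b\ge b^*$, the design above has $I_Y=tr^*>tb^*=I_Z$. If $b<b^*$, then $(b/b^*)\mu^*$ is feasible, so $F(b)\ge br^*/b^*>b$ and again $I_Y>I_Z$. In both cases we may take $k=0$.
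\end{proof}

\begin{example}
Let Bob and Willie have binary symmetric channels with crossover probabilities $0<p_B<p_W<1/2$, and let $C_B$ be Bob's capacity. The quantities $A=A_a$, $B=B_a$ and $\chi^{(a)}$ do not depend on $a$, and $B^2/\chi^{(a)}=V$. Hence $b^*=\sqrt{2V}$ and $F(b)=(A/B)\min(b,\sqrt{2V})$, which gives~\eqref{eq:bsc}.

Now add a third input, $2$, whose output is uniform at both receivers. The quantities $C$, $\Lambda$ and $V$ are unchanged, while $\cR=\{2\}$ and $g(2)=C$. At both receivers, a distribution $p$ used in place of $a\in\{0,1\}$ acts as a flip with probability $p(1-a)+p(2)/2$. If $\mu$ is the total flip mass of a design, then $\Gamma=\mu B+|\nu_2|C$, $I_Y\le\mu A+|\nu_2|C_B$ and $\chi\ge(\mu B)^2/(2V)$. Equality holds for symmetric designs in which $\nu_a$ sits on $1_{1-a}$ for $a\in\{0,1\}$ and $\nu_2$ sits on $\{1_0,1_1\}$. When nonzero, these designs have $I_Y>I_Z$. For every $k$, the largest $r$ with $(r,k,b,d)\in\cT$ is therefore
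\begin{equation}
\frac{C_B}{C}\,b+\Big(\frac AB-\frac{C_B}{C}\Big)^{+}\min\big(b,\sqrt{2dV}\big),
\end{equation}
and it is approached without a key. For $p_B=0.05$ and $p_W=0.2$, each common nat given up buys about $3.19$ covert nats until the relative entropy budget is spent. Each further nat buys about $2.57$ covert nats and uses none of that budget.
\end{example}

\appendices

\section{Proof of Lemma~\ref{lem:process}}

At a position with innocent symbol $a\in\cR$, the output at Willie has distribution exactly $Q_a$. For $a\in\cS$, it has distribution $Q_a+(\ell/n_a)v_a$. Since $\ell/n_a\to0$, Taylor's formula gives
\[
n_a\D{Q_a+(\ell/n_a)v_a}{Q_a}=(1+o(1))\frac{\ell^2}{2n_a}\sum_z\frac{v_a(z)^2}{Q_a(z)},
\]
where both sides are zero if $v_a=0$. Summing over $a\in\cS$ proves~\eqref{eq:procD}.

Each of the three variables is a sum of independent bounded terms. Consider the first. For $a\in\cS$, the marginal $P'$ of $Y_i$ is $P_a+O(\ell/n)$, so the positions with innocent symbol $a$ contribute the mean
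\[
n_a\big(\E\,\D{P_{U_i}}{P_a}-\D{P'}{P_a}\big)=\ell\int\D{P_p}{P_a}\,\nu_a(dp)-O(\ell^2/n).
\]
A term at such a position is $O(\ell/n)$ when $U_i=1_a$, and $U_i\ne1_a$ has probability $O(\ell/n)$. The second moments of these terms thus sum to $O(\ell)$. For $a\in\cR$, the marginal of $Y_i$ is $\widetilde P_a$. The $O(\ell)$ positions with this innocent symbol contribute the mean $\ell\int\D{P_p}{\widetilde P_a}\,\nu_a(dp)+O(1)$ and a variance of $O(\ell)$.

The first variable therefore has mean $\ell I_Y(\nu)+o(\ell)$ and variance $O(\ell)$. The same computation applies to the second. The third has mean $\ell\Gamma(\nu)+O(1)$ and variance $O(\ell)$, because $\kappa(a,a)=0$ on $\cS$. Bernstein's inequality completes the proof.

\section{Proof of Lemma~\ref{lem:tail}}

Let $\lambda$ be the type of $\bx$, let $\theta=\|\lambda-\Lambda\|_1$, and define
\[
T=\log\frac{Q_\bx(\bZ)}{Q_\lambda^{\otimes n}(\bZ)},\qquad J=\log\frac{Q_\bx(\bZ)}{Q_\ba(\bZ)}.
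\]
Under $Q_\bx$, both are sums of independent, uniformly bounded terms. There are at most $(n+1)^{|\cX|}$ types, so
\begin{equation}\label{eq:split}
\imath(\ba;\bZ)\le T-J+|\cX|\log(n+1).
\end{equation}

By~\eqref{eq:gap}, the mean of $T$ is
\[
\E T=n\I(\lambda,\wz)=nC-(1-\eta)g(\bx)-\Delta,\qquad \Delta\eqdef\eta\,g(\bx)+n\D{Q_\lambda}{Q_\Lambda}.
\]
Also by~\eqref{eq:gap}, $\Lambda$ is the only distribution that satisfies the linear equations $Q_\lambda=Q_\Lambda$ and $\sum_x\lambda(x)g(x)=0$. Hoffman's bound~\cite{Hoffman} states that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Here it gives $\theta\le c\,(\|Q_\lambda-Q_\Lambda\|_1+g(\bx)/n)$. Using Pinsker's inequality and $g\le C$, we obtain
\begin{equation}\label{eq:quad}
\Delta\ge c\,n\theta^2 .
\end{equation}
Part (b) follows at once. Indeed, for $\bx=\ba$ we have $J=0$ and $\E T\le nC-cn\zeta^2$, so~\eqref{eq:split} and Hoeffding's inequality apply.

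For part (a), we first show that, uniformly in $t\in\mathbb R$,
\begin{equation}\label{eq:T}
Q_\bx\big(T-\E T\ge\Delta+t+\eta\ell/2\big)\le\Phi(-t/\sqrt{nV})+O(n^{-1/2}).
\end{equation}
Let $t_0$ be a constant multiple of $\sqrt{n\log n}$, so large that $\Phi(-t_0/\sqrt{nV})\le1/n$ and, by Hoeffding's inequality, $Q_\bx(T-\E T\ge t_0)\le1/n$. Then~\eqref{eq:T} holds whenever $|t|>t_0$. Assume $|t|\le t_0$.

The variance $\sigma^2$ of $T$ is $n$ times a smooth function of $\lambda$ that equals $V$ at $\Lambda$. There is thus a constant $\theta_0>0$ such that $\theta\le\theta_0$ implies $\sigma^2\ge nV/2$ and $|\sigma/\sqrt{nV}-1|\le c'\theta$. If $\theta>\theta_0$, then~\eqref{eq:quad} gives $\Delta+t\ge t_0$ for large $n$, and~\eqref{eq:T} holds. If $\theta\le\theta_0$, then, with the constant $c$ of~\eqref{eq:quad},
\[
c'\theta|t|\le cn\theta^2+\frac{c'^2t^2}{4cn}\le\Delta+O(\log n)\le\Delta+\eta\ell/2
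\]
for large $n$. Hence $(\Delta+t+\eta\ell/2)/\sigma\ge t/\sqrt{nV}$, and the Berry--Esseen inequality proves~\eqref{eq:T}.

Next, $J$ has mean $D=\D{Q_\bx}{Q_\ba}$. If $\bx$ and $\ba$ differ in $N$ positions, then $J$ is a sum of $N$ terms and $D\ge cN$. For $N\ge1$, Hoeffding's inequality and $(D+\ell/4)^2\ge D\ell$ give
\begin{equation}\label{eq:J}
Q_\bx\big(J<(1-\eta)D-\eta\ell/4\big)\le\exp\big(-c\,\eta^2(D+\ell/4)^2/N\big)\le\ngl.
\end{equation}
For $N=0$, this probability is zero.

For large $n$, we have $|\cX|\log(n+1)\le\eta\ell/4$. Outside the event in~\eqref{eq:J}, inequality~\eqref{eq:split} then shows that $\imath(\ba;\bZ)\ge s$ implies $T\ge s+(1-\eta)D-\eta\ell/2$. Since $\kappa(\ba,\bx)=D+g(\bx)$, this is the event in~\eqref{eq:T} with
\[
t=s-nC+(1-\eta)\kappa(\ba,\bx)-\eta\ell .
\]
Adding~\eqref{eq:T} and~\eqref{eq:J} proves part (a).

\section{Proof of Lemma~\ref{lem:single}}

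Let $W=(W_1,S)$, and let $p_i$ be the conditional distribution of $X_i$ given $(W,\bY_1^{i-1},\bZ_{i+1}^n)$, viewed as a random element of $\mathcal P(\cX)$. The channel is memoryless, so the conditional distributions of $Y_i$ and $Z_i$ given the same variables are $P_{p_i}$ and $Q_{p_i}$. For every $a\in\cX$, define the finitely supported measure
\[
\nu_a\eqdef\frac1\ell\sum_{i:\,a_i=a}\mathrm{Law}(p_i).
\]
This family need not be a design. We nevertheless define $v_a$, $\widetilde P_a$, $I_Y$, $I_Z$ and $\Gamma$ by the formulas of Section~\ref{sec:prelim}, with sums over all $a\in\cX$. Then $|\nu_a|=n_a/\ell$, $v_a=(n_a/\ell)(Q_{\bar p_a}-Q_a)$, and
\begin{equation}\label{eq:Gam}
\Gamma=\E\kappa(\ba,\bX)/\ell\le b+o(1).
\end{equation}
Pinsker's inequality and condition 2 give
\begin{equation}\label{eq:v}
\|v_a\|_1^2\le2(d+o(1))\,n_a/n.
\end{equation}
For $a\notin\cR$, apply the first inequality of~\eqref{eq:nonred} to each $p$ and the second to $\bar p_a$. This shows that $a$ contributes $O(\|v_a\|_1)$ to $I_Y$ and $I_Z$. For $a\in\cR$, condition 3 and~\eqref{eq:kpos} give $|\nu_a|=O(1)$. In particular, $I_Y=O(1)$.

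Let $\widetilde P_\ba=\prod_i\widetilde P_{a_i}$, and put
\[
D_Y=\E\,\D{P_{\bY|W}}{\widetilde P_\ba},\qquad D_Z=\E\,\D{P_{\bZ|W}}{Q_\ba}.
\]
The chain rule, applied forward to $\bY$ and backward to $\bZ$, yields
\begin{align*}
\ell I_Y-D_Y&=\sum_i\I(Y_i;\bZ_{i+1}^n\mid W,\bY_1^{i-1}),\\
\ell I_Z-D_Z&=\sum_i\I(Z_i;\bY_1^{i-1}\mid W,\bZ_{i+1}^n).
\end{align*}
The right-hand sides are nonnegative, and they are equal by the sum identity~\cite[Lemma~7]{CK}. By Fano's inequality and condition 1,
\[
\ell I_Y\ge D_Y\ge\I(W;\bY)\ge\I(W_1;\bY\mid S)\ge(1-o(1))\log M_1-O(1).
\]
Hence $\log M_1=O(\ell)$ and $D_Y\ge\log M_1-o(\ell)$. On the other hand,
\[
D_Z=\I(W;\bZ)+\D{\widehat Q}{Q_\ba}\le\log M_1+\log K+o(\ell).
\]
It follows that
\begin{equation}\label{eq:rk}
I_Y\ge r-o(1),\qquad I_Z-I_Y=(D_Z-D_Y)/\ell\le k+o(1).
\end{equation}

We now turn the family into a design. Suppose first that the type of $\ba$ tends to $\Lambda$. For $a\in\cS$, inequality~\eqref{eq:v} gives $Q_{\bar p_a}-Q_a=O(\ell/n)$. The Taylor expansion in Appendix~A and condition 2 then give $\chi\le d+o(1)$. For $a\notin\cS$, we have $n_a/n\to0$, so $v_a\to0$. If instead $d=0$, then~\eqref{eq:v} gives $v_a\to0$ for all $a$, and the same two conclusions hold.

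Delete the measures $\nu_a$ with $a\notin\cS\cup\cR$. This changes $I_Y$ and $I_Z$ by $o(1)$ and does not increase $\Gamma$. For $a\in\cR$, the masses are bounded, so along a subsequence the vectors~\eqref{eq:moments} converge to those of finitely supported measures. These limiting measures have $v_a=0$. Substituting them for the $\nu_a$, $a\in\cR$, changes $I_Y$, $I_Z$ and $\Gamma$ by $o(1)$ along the subsequence and leaves $\chi$ unchanged. We obtain a sequence of designs that satisfy~\eqref{eq:Gam}, \eqref{eq:rk} and $\chi\le d+o(1)$. Therefore $(r,k,b,d)\in\cT$.

\begin{thebibliography}{99}

\bibitem{AB} K.~S.~K. Arumugam and M.~R. Bloch, ``Embedding covert information in broadcast communications,'' arXiv:1808.09556, 2018. Theorem numbers refer to this version.

\bibitem{BGT} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, 2013.

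\bibitem{Bloch} M.~R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016.

\bibitem{BSW1} A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Whispering secrets in a crowd: Leveraging non-covert users for covert communications,'' arXiv:2408.12962, 2024.

\bibitem{BSW2} A.~Bounhar, M.~Sarkiss, and M.~Wigger, ``Capacity-key tradeoff in covert communication,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2025.

\bibitem{CBJ} P.~H. Che, M.~Bakshi, and S.~Jaggi, ``Reliable deniable communication: Hiding messages in noise,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.

\bibitem{CC} L.~Chen and D.~Cao, ``Second-order detectability of local channel perturbations with random codebooks,'' arXiv:2612.05113, 2026.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.

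\bibitem{Hayashi06} M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{Hayashi09} M.~Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.

\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, no.~4, 1952.

\bibitem{KPW} D.~Kibloff, S.~M. Perlaza, and L.~Wang, ``Embedding covert information on a given broadcast code,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.

\bibitem{SW1} Y.~Steinberg and M.~Wigger, ``Covert capacity of degraded broadcast channels,'' arXiv:2605.09353, 2026.

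\bibitem{SW2} Y.~Steinberg and M.~Wigger, ``Marton's inner bound for covert communications,'' arXiv:2612.09981, 2026.

\bibitem{Strassen} V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, 1962.

\bibitem{TB} M.~Tahmasbi and M.~R. Bloch, ``First- and second-order asymptotics in covert communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.

\bibitem{Tan} V.~Y.~F. Tan, ``Second-order asymptotics for the scalar Gaussian broadcast channel,'' arXiv:2611.01583, 2026.

\bibitem{TL} V.~Y.~F. Tan and S.-H. Lee, ``Time-division is optimal for covert communication over some broadcast channels,'' arXiv:1710.09754, 2017.

\bibitem{WWZ} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.

\bibitem{ZZL} Q.~Zhang, L.~Zhou, and X.~Li, ``Exact second-order asymptotics for covert communication over DMCs with variational distance constraints,'' arXiv:2609.24675, 2026.

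\bibitem{ZWA} H.~ZivariFard, X.~Wang, and A.~Ashikhmin, ``From classical to quantum channels: Achieving positive covert rates,'' arXiv:2609.36162, 2026.

\end{thebibliography}

\end{document}
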